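# An acceptance rule with memory that dominates the Metropolis-Hastings rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Among reversible Markov chains with a given proposal, the Metropolis-Hastings chain has the smallest asymptotic variances. We show that it is dominated as soon as the algorithm may remember one integer between 1 and $k$, for any $k\ge2$. The new rule has the same target, the same proposal and one target evaluation per step. For every target and proposal, with both chains stationary, it does not increase the asymptotic variance of any square integrable function, the growth rate of the exponential moments of any bounded function, or the mean hitting time of any set. Some asymptotic variances decrease strictly, unless the acceptance probability is almost surely 0 or 1. No reversible rule with the Metropolis-Hastings one-step law can reduce the sum of the asymptotic and the stationary variance by more than half, and on some problems our rule approaches this limit as $k$ grows. These include independence samplers for product distributions in high dimension, where it nearly recovers the efficiency of importance sampling. In contrast, on a finite space the $L^2$ convergence rate of the independence sampler cannot be uniformly improved by any rule that uses only unnormalized weights.

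Key words: Asymptotic variance, independent chain, Markov chain Monte Carlo, Peskun ordering.

## 1 Introduction

Consider a probability measure $\pi$ on a standard Borel space $\Omega$ and a proposal kernel $Q(x,dy)$. From the state $x$, the Metropolis-Hastings (MH) algorithm (Metropolis et al. (1953), Hastings (1970)) draws $y$ from $Q(x,\cdot)$ and accepts it with probability $\alpha(x,y)$. When there are densities, $\alpha(x,y)=\min\{1,\pi(y)q(y,x)/(\pi(x)q(x,y))\}$, and the general definition is in Tierney (1998). Only two properties of $\alpha$ will be needed:

$$F(dx,dy)=\pi(dx)Q(x,dy)\alpha(x,y)\ \text{ is a symmetric measure,}\tag{1}$$

$$\max\{\alpha(x,y),\alpha(y,x)\}=1\quad F\text{-a.e.}\tag{2}$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $(X_t)$ for the stationary MH chain. Its kernel operator is $T=K+\lambda$, where

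$$Kg(x)=\int\alpha(x,y)g(y)Q(x,dy)$$

and $\lambda=1-K1$ is the rejection probability. Put

$$\mathcal E(g)=\langle g,(I-T)g\rangle=\frac12\iint(g(x)-g(y))^2F(dx,dy).\tag{3}$$

For centred $f\in L^2(\pi)$, the asymptotic variance $\sigma^2(f)=\lim n^{-1}\operatorname{Var}\sum_{t=1}^nf(X_t)$ exists in $[0,\infty]$. The spectral theorem gives (see Kipnis and Varadhan (1986))

$$\sigma^2(f)+\|f\|^2=2\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E(g)\}.\tag{4}$$

For the independent algorithm (IMH), in which $Q(x,\cdot)=q$, Liu (1996) and Gåsemyr (2004) showed that the nontrivial spectrum of $T$ is made up of rejection probabilities. With weights $w=\pi/q$ and $w^*=\operatorname{ess\,sup}w$, the convergence rate is therefore $1-1/w^*$, and the supremum of $\sigma^2(f)/\|f\|^2$ is $2w^*-1$. Rejection sampling needs only $w^*$ proposals per exact draw, and importance sampling is always at least as efficient as the IMH (Deligiannidis and Lee (2018); see also Deligiannidis et al. (2024)).

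This raises the question of whether the same proposals can be put to better use, whatever the target. By Peskun (1973) and Tierney (1998), no reversible Markov chain rejects less often than the MH chain. Multiple-try rules converge no faster than repeated IMH steps (Yang and Liu (2021)). What remains free is the dependence between successive decisions.

In section 2 we define a rule that creates such dependence with a counter. In sections 3 and 4 we prove that it dominates the MH rule in stationarity, for arbitrary $\pi$ and $Q$. The key is an exact formula: eliminating the counter adds an explicit positive operator to $I-T$. Section 5 shows that a factor of two in $\sigma^2(f)+\|f\|^2$ is the most that any reversible rule with the MH one-step law can gain. In section 6 we return to the IMH, where this factor can be approached. We also show there that the convergence rate admits no such uniform improvement.

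The closest earlier result is that of Neal (2004), who improved any reversible chain on a finite space by suppressing backtracking. Maire et al. (2014) and Andrieu and Livingstone (2021) give general comparison theorems of this type. To act on rejections, Neal's construction needs $\lambda(x)$, which is usually an intractable integral. Neal (2020) carried the uniform variable of the acceptance test from step to step, and Owen and Tribble (2005) used quasi-random inputs, in both cases without a guarantee for all targets. Delayed rejection (Tierney and Mira (1999)) uses additional proposals. Rao-Blackwellization (Casella and Robert (1996), Douc and Robert (2011)) also reduces the noise from the acceptance tests, but it yields weighted estimators and needs extra computation or simulation. The idea that holding times can be made more regular without changing a stationary distribution comes from the theory of insensitivity in queues (Whittle (1985)).

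## 2 The algorithm with a counter

Fix an integer $k\ge2$ and split the acceptance probability as

$$\alpha=\alpha_1+\alpha_2,\qquad \alpha_1=\min\Big\{\alpha,\frac{1-\alpha}{k-1}\Big\}.\tag{5}$$

Then $\alpha_1=\alpha$ if $\alpha\le1/k$, and $\alpha_1=0$ exactly when $\alpha$ is 0 or 1. Also $\alpha_2+k\alpha_1\le1$. Let $p=\alpha_1/\alpha$, with $0/0=0$.

The state of the algorithm is a pair $(x,c)$ with $c\in\{1,\dots,k\}$. One step is as follows.

1. Draw $y$ from $Q(x,\cdot)$.
2. With probability $\alpha_2(x,y)$, accept $y$ directly. With probability $k\alpha_1(x,y)$, register a *tick*. With the remaining probability, stay at $(x,c)$.
3. After a tick, accept $y$ if $c=1$, and otherwise go to $(x,c-1)$.
4. If $y$ is accepted, move to $y$. With probability $p(y,x)$ set the counter to $k$, and otherwise draw it uniformly.

Both $\alpha(x,y)$ and $\alpha(y,x)$ come from a single Hastings ratio. We denote the chain by $(Z_t,C_t)$ and its kernel operator by $P$. Throughout, $Z_0\sim\pi$, and $C_0$ is uniform and independent of $Z_0$.

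Define

$$a(x)=\int\alpha_1(x,y)Q(x,dy),\qquad s(x)=\int\alpha_2(x,y)Q(x,dy),$$

$$Ag(x)=\int\alpha_1(x,y)g(y)Q(x,dy),\qquad Dg=ag-Ag.\tag{6}$$

Thus $a+s=1-\lambda$ and $D1=0$. The operator $A$ is bounded on $L^2(\pi)$ because its kernel is dominated by that of $K$. By (1), its adjoint is

$$A^*g(x)=\int\alpha(x,y)p(y,x)g(y)Q(x,dy).$$

By (2) we have

$$p(x,y)p(y,x)=0\quad F\text{-a.e.}\tag{7}$$

**Lemma 1** *The chain $(Z_t,C_t)$ is stationary. The process $(Z_t)$ is time reversible, and $(Z_0,Z_1)$ has the same law as $(X_0,X_1)$.*

Proof: Write a bounded function of $(x,c)$ as $v=(v_1,\dots,v_k)$. Put $\bar v=k^{-1}\sum_cv_c$ and $e=v_k-\bar v$. After a move from $x$ to $y$, the conditional mean of $v$ is $\bar v(y)+p(y,x)e(y)$. By (7), the second term contributes nothing after a tick, and it contributes $A^*e$ through the direct acceptances. Hence

$$(Pv)_c=(1-s-ka)v_c+ka\,v_{c-1}+(K-A)\bar v+A^*e,\tag{8}$$

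where $v_0=A\bar v/a$ on $\{a>0\}$ and $v_0=0$ elsewhere. Averaging over $c$ gives

$$\overline{Pv}=T\bar v-D^*e.\tag{9}$$

Since $D1=0$, integration with respect to $\pi$ proves stationarity. Taking $v$ independent of $c$ proves the last assertion.

For another bounded function $u$, (8) shows that the stationary expectation of $u\,Pv$ is

$$\int\Big\{\frac{1-s-ka}{k}\sum_{c=1}^ku_cv_c+a\sum_{c=2}^ku_cv_{c-1}\Big\}d\pi+\langle u_1,A\bar v\rangle+\langle A\bar u,v_k\rangle+\langle\bar u,(K-A-A^*)\bar v\rangle.$$

This is unchanged when $u$ and $v$ are interchanged and $c$ is replaced by $k+1-c$. The reversed chain therefore has the law of $(Z_t,k+1-C_t)$, so $(Z_t)$ is reversible. This completes the proof.

By continuity, (8) and (9) extend to square integrable $v$. Applying them to $f$ and then to $Pf$ gives

$$E[f(Z_0)f(Z_2)]=\|Tf\|^2-\|Df\|^2.$$

This explains the form of (5). For two neighbours of $x$ with acceptance probabilities $\alpha$ and $\alpha'$ from $x$, our rule lowers the weight of arriving from one and leaving at once for the other from $\alpha\alpha'$ to $\alpha\alpha'-\alpha_1\alpha_1'$. The difference is a positive semidefinite kernel. Fully antithetic decisions would give the weight $(\alpha+\alpha'-1)_+$. The difference would then be $\min\{\alpha\alpha',(1-\alpha)(1-\alpha')\}$, which is indefinite already on $\{1/4,3/4\}$.

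## 3 The comparison in the general case

We first eliminate the counter from the resolvent equation. Let $\psi$ be a function on a measurable set $\Omega'$, with $\psi>\lambda$ there. Put $\eta=\psi-1+s$, so that $\eta+ka\ge\psi-\lambda>0$. On $\Omega'\cap\{a>0\}$ define

$$\rho=\frac{ka}{\eta+ka},\qquad\beta=\frac{\sum_{j=0}^{k-1}j\rho^j}{\sum_{j=0}^{k-1}(k-j)\rho^j},\qquad b=\frac\beta a,\tag{10}$$

and let $b=0$ elsewhere. Note that $b\ge0$, whatever the sign of $\eta$.

**Lemma 2** *Suppose that $v$ is square integrable, vanishes for $x\notin\Omega'$, and satisfies $\psi v_c-(Pv)_c=h$ on $\Omega'$ for every $c$. Then*

$$(\psi-T+D^*bD)\bar v=h\quad\text{on }\Omega'.\tag{11}$$

Proof: By (9), $(\psi-T)\bar v+D^*e=h$ on $\Omega'$. It is therefore enough to show that $e=bD\bar v$. Off $\Omega'$ both sides vanish.

On $\Omega'$, put $\Delta_c=v_c-v_{c-1}$. By (8), $\eta v_c+ka\Delta_c$ does not depend on $c$. Subtracting consecutive equations gives

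$$(\eta+ka)\Delta_c=ka\,\Delta_{c-1},\qquad c=2,\dots,k.$$

Where $a=0$, this gives $e=0$. Where $a>0$, it gives $\Delta_{j+1}=\rho^j\Delta_1$, and hence

$$v_k-\bar v=\frac{\Delta_1}k\sum_{j=0}^{k-1}j\rho^j,\qquad\bar v-v_0=\frac{\Delta_1}k\sum_{j=0}^{k-1}(k-j)\rho^j.$$

Thus $e=\beta(\bar v-v_0)=bD\bar v$, as required.

In the next result, $L^2(\Omega')$ is the space of functions in $L^2(\pi)$ vanishing off $\Omega'$, and operators are compressed to this space.

**Proposition 1** *Let $\varphi\ge0$ vanish off $\Omega'$, and be bounded and bounded away from zero on $\Omega'$. Put $\psi=1/\varphi$, and suppose that $\psi-T\ge\varepsilon I$ on $L^2(\Omega')$ for some $\varepsilon>0$. Then for every $h\in L^2(\Omega')$,*

$$\begin{aligned}\sum_{n\ge0}E\Big[h(Z_0)h(Z_n)\prod_{t=0}^n\varphi(Z_t)\Big]&=\langle h,(\psi-T+D^*bD)^{-1}h\rangle\\&\le\langle h,(\psi-T)^{-1}h\rangle=\sum_{n\ge0}E\Big[h(X_0)h(X_n)\prod_{t=0}^n\varphi(X_t)\Big].\end{aligned}\tag{12}$$

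Proof: Since $K$ has a nonnegative kernel, testing the hypothesis on indicator functions shows that $\psi-\lambda\ge\varepsilon$ a.e. on $\Omega'$. For $0<z\le1$, define $b_z$ by (10) with $\psi/z$ in place of $\psi$, and put

$$M(z)=\psi/z-T+D^*b_zD\ \ge\ \varepsilon I.$$

On $\Omega'\cap\{a>0\}$ we can write

$$b_z=\frac k{\eta+ka}\cdot\frac{\sum_{j=1}^{k-1}j\rho^{j-1}}{\sum_{j=0}^{k-1}(k-j)\rho^j}.$$

Here $\eta+ka\ge\varepsilon$, $0\le\rho\le1/\varepsilon$, and the last denominator is at least $k$. As $\psi$ is bounded, $M(z)^{-1}$ extends analytically in operator norm to a complex neighbourhood of $(0,1]$.

Let $G(z)$ be the first series in (12), with $z\varphi$ in place of $\varphi$. For small $z>0$, the series $v=\sum_{n\ge0}(z\varphi P)^n(z\varphi h)$ converges in $L^2$, and $G(z)=\langle h,\bar v\rangle$. Moreover, $v$ satisfies the hypothesis of lemma 2 with $\psi/z$. Hence

$$G(z)=\langle h,M(z)^{-1}h\rangle\tag{13}$$

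for small $z>0$.

If $h\ge0$, the power series $G$ has nonnegative coefficients. By Pringsheim's theorem, its radius of convergence, if finite, is a singular point. By (13) the radius therefore exceeds 1. The same holds for general $h$, by comparison with $|h|$. Thus (13) holds at $z=1$, which is the first equality in (12).

The inequality holds because $D^*bD\ge0$. Finally, the self-adjoint operator $R=\varphi^{1/2}T\varphi^{1/2}$ satisfies

$$|\langle g,Rg\rangle|\le\langle|g|,R|g|\rangle\le(1-\varepsilon\inf_{\Omega'}\varphi)\|g\|^2.$$

Its Neumann series converges and gives the last equality.

**Theorem 1** *For every $\pi$ and $Q$, every $k\ge2$ and every measurable $\varphi:\Omega\to[0,\infty)$, the stationary chains satisfy*

$$\sum_{n\ge0}E\prod_{t=0}^n\varphi(Z_t)\ \le\ \sum_{n\ge0}E\prod_{t=0}^n\varphi(X_t).\tag{14}$$

Proof: We may assume that the right side is finite. Put $\Omega'=\{\varphi\ge1/m\}$, $\varphi_m=\min\{\varphi,m\}1_{\Omega'}$ and $R=\varphi_m^{1/2}T\varphi_m^{1/2}$. The numbers $\langle\varphi_m^{1/2},R^n\varphi_m^{1/2}\rangle$ are then bounded in $n$.

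Every bounded $g\in L^2(\Omega')$ is dominated by a multiple of $\varphi_m^{1/2}$, so $\langle g,R^{2n}g\rangle$ is bounded as well. The spectral measure of such a $g$ is thus carried by $[-1,1]$. These functions are dense, and hence $\|R\|\le1$.

It follows that $z\varphi_m$ satisfies the hypothesis of proposition 1 for $0<z<1$, with $\varepsilon=(1/z-1)/m$. Take $h=1_{\Omega'}$, and let $z\uparrow1$ and $m\uparrow\infty$. Monotone convergence gives (14).

**Corollary 1** *For the stationary chains the following hold.*

*(i) For every bounded measurable $f$,*

$$\limsup_n\frac1n\log E\exp\sum_{t=1}^nf(Z_t)\le\limsup_n\frac1n\log E\exp\sum_{t=1}^nf(X_t).$$

*(ii) The mean hitting time of any measurable set is no larger for $(Z_t)$ than for $(X_t)$.*

Proof: For (i), take $\varphi=ze^f$ and compare radii of convergence. For (ii), let $\varphi$ be the indicator of the complement of the set.

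In particular, every exponential rate that Chernoff's method gives for the deviations of a bounded MH average remains valid with the counter.

## 4 The asymptotic variance

From now on $\beta$ and $b$ are given by (10) with $\psi=1$. Thus $\rho=ka/(s+ka)$ on $\{a>0\}$, and $b=0$ elsewhere. Define

$$\mathcal G(g)=\int b\,(Dg)^2\,d\pi.\tag{15}$$

**Lemma 3** *On $\{a>0\}$ we have $0<\beta\le(k-1)/(k+1)$ and*

$$1+\beta\ge\frac{2k}{k+1}\Big(1-\frac sa\Big).\tag{16}$$

*Furthermore, $\mathcal G(g)\le\frac{k-1}{k+1}\mathcal E(g)$ for all $g\in L^2(\pi)$.*

Proof: We have $\beta=\bar j/(k-\bar j)$, where $\bar j$ is the mean of $0,\dots,k-1$ under weights proportional to $\rho^j$. Since $0<\rho\le1$, we get $0<\bar j\le(k-1)/2$, which is the first claim. Next,

$$1+\beta=\frac{k\sum\rho^j}{\sum(k-j)\rho^j}\ge\frac{2k}{k+1}\rho^{k-1},$$

and $\rho^{k-1}\ge1-(k-1)(1-\rho)\ge1-s/a$. Finally, the Cauchy-Schwarz inequality, (1) and (7) give

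$$\int_{a>0}\frac{(Dg)^2}a\,d\pi\le\iint p(x,y)(g(x)-g(y))^2F(dx,dy)\le\mathcal E(g),\tag{17}$$

because $p(x,y)+p(y,x)\le1$ $F$-a.e. This proves the last claim.

**Theorem 2** *Let $f\in L^2(\pi)$ be centred, with $\sigma^2(f)<\infty$.*

*(i) The limit $\sigma_k^2(f)=\lim n^{-1}\operatorname{Var}\sum_{t=1}^nf(Z_t)$ exists, and*

$$\sigma_k^2(f)+\|f\|^2=2\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E(g)-\mathcal G(g)\}.\tag{18}$$

*(ii) We have $\sigma_k^2(f)\le\sigma^2(f)$, and*

$$\sigma_k^2(f)+\|f\|^2\ge\frac{k+1}{2k}\big(\sigma^2(f)+\|f\|^2\big).\tag{19}$$

*(iii) If $f=(I-T)g_0$ with $g_0\in L^2(\pi)$, then*

$$\mathcal G(g_0)\le\sigma^2(f)-\sigma_k^2(f)\le2\mathcal G(g_0).\tag{20}$$

*Thus the improvement is strict if and only if $Dg_0\ne0$. Such a $g_0$ exists unless $\alpha(x,y)\in\{0,1\}$ for $\pi(dx)Q(x,dy)$-almost all $(x,y)$.*

Proof: Let $H$ be the supremum in (18), which is finite by (4). Let $\gamma_n=E[f(Z_0)f(Z_n)]$. Proposition 1 with the constant $\varphi=z\in(0,1)$ gives

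$$H_z:=\sum_{n\ge0}z^{n+1}\gamma_n=\sup_g\{2\langle f,g\rangle-(1/z-1)\|g\|^2-\mathcal E(g)-\mathcal G_z(g)\}.$$

Here $\mathcal G_z$ is defined by (15), using the function $b_z$ that corresponds to $\psi=1/z$.

We first show that $H_z\to H$ as $z\uparrow1$. On $\{a>0\}$ we have $b_z\le1/a$ and $b_z\to b$. By (17) and dominated convergence, $\mathcal G_z(g)\to\mathcal G(g)$ for each $g$. Hence $\liminf H_z\ge H$.

In the other direction, $\langle f,g\rangle^2\le H(\mathcal E(g)+\mathcal G(g))$ for all $g$. By the Riesz representation theorem there are $\xi\in L^2(F/2)$ and $\zeta\in L^2(\pi)$, with squared norms adding up to at most $H$, such that

$$\langle f,g\rangle=\frac12\iint\xi(x,y)(g(x)-g(y))F(dx,dy)+\int\zeta\,b^{1/2}Dg\,d\pi.$$

Fix $\delta\in(0,1)$, and split the last integral according to the set $N_z=\{b_z<(1-\delta)b\}$. Using $\mathcal G\le\mathcal E$ for the part over $N_z$, we obtain

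$$|\langle f,g\rangle|\le\Big\{\Big(\frac H{1-\delta}\Big)^{1/2}+\|\zeta1_{N_z}\|\Big\}\big(\mathcal E(g)+\mathcal G_z(g)\big)^{1/2}.$$

Since $\|\zeta1_{N_z}\|\to0$, we get $\limsup H_z\le H/(1-\delta)$. Thus $H_z\to H$.

Now put $V_n=\operatorname{Var}\sum_{t=1}^nf(Z_t)$ and $V=2H-\|f\|^2$. Then

$$(1-z)^2\sum_{n\ge1}V_nz^n=2H_z-z\|f\|^2\longrightarrow V.$$

As $V_n\ge0$, Karamata's Tauberian theorem (Feller (1971), section XIII.5) gives $n^{-2}\sum_{j\le n}V_j\to V/2$. Averaging the inequality $V_n\le2V_j+2V_{n-j}$ over $j$ shows that $V_n=O(n)$.

Stationarity also gives $|V_{n+j}^{1/2}-V_n^{1/2}|\le V_j^{1/2}$. Hence $|V_{n+j}-V_n|=O(\delta^{1/2}n)$ uniformly for $0\le j\le\delta n$. Averaging over these $j$ yields $V_n/n=V+O(\delta^{1/2})+o(1)$. Since $\delta$ is arbitrary, (i) follows.

Part (ii) follows from (4), (18) and lemma 3, which gives $\mathcal E\le\mathcal E+\mathcal G\le\frac{2k}{k+1}\mathcal E$.

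In (iii) we have $2\langle f,g\rangle-\mathcal E(g)=\mathcal E(g_0)-\mathcal E(g-g_0)$, so

$$\sigma^2(f)-\sigma_k^2(f)=2\inf_g\{\mathcal E(g-g_0)+\mathcal G(g)\}.$$

The choice $g=g_0$ gives the upper bound. The lower bound follows from

$$\mathcal E(g-g_0)+\mathcal G(g)\ge\mathcal G(g-g_0)+\mathcal G(g)\ge\mathcal G(g_0)/2.$$

Finally, suppose that $0<\alpha<1$ with positive probability. The measure $pF$ is then nonzero, and by (7) it does not charge the diagonal. Countably many sets separate the points of $\Omega$, so $pF$ charges $B\times B^c$ for some measurable $B$. Then $D1_B\ne0$, completing the proof.

The constant in (19) is attained. Take two states with probabilities $1/(k+1)$ and $k/(k+1)$, and always propose the other state. The nontrivial eigenvalue of $T$ is $-1/k$, so $\sigma^2(f)=\frac{k-1}{k+1}\|f\|^2$. With the counter, the motion is a cycle of length $k+1$, and $\sigma_k^2(f)=0$.

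Pseudo-marginal algorithms are MH algorithms on an enlarged space, so they are covered as they stand. A move may also carry auxiliary variables, as in reversible jump algorithms or Hamiltonian Monte Carlo with full momentum refreshment. One then reads $(x,y)$ as the move and $(y,x)$ as its reverse. The proofs of theorem 1 and of the variance formulas and inequalities in theorem 2 are unchanged.

## 5 The case of an arbitrary reversible rule

As $k$ grows, the constant in (19) tends to $1/2$. We now show that further memory cannot go beyond this. In this section $(Z_t)_{t\in\mathbb Z}$ is any stationary process with the following properties:

- (a) There are proposals $Y_t$, with conditional law $Q(Z_t,\cdot)$ given $(Z_j)_{j\le t}$, such that $Z_{t+1}\in\{Z_t,Y_t\}$.
- (b) The process is time reversible.
- (c) The pair $(Z_0,Z_1)$ has the law of $(X_0,X_1)$.

The decisions may depend on the whole past, on $\pi$ and on the function to be averaged. By lemma 1, the counter rule belongs to this class. The proof uses forward and backward martingales, in the manner of Lyons and Zheng (1988).

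**Theorem 3** *Under (a), (b) and (c), every centred $f\in L^2(\pi)$ satisfies*

$$\liminf_n\frac1n\operatorname{Var}\sum_{t=1}^nf(Z_t)+\|f\|^2\ \ge\ \frac12\big(\sigma^2(f)+\|f\|^2\big).\tag{21}$$

*The constant $1/2$ is best possible.*

Proof: Let $\theta(x,y)=0$ if $\alpha(x,y)<1$. If $\alpha(x,y)=1$, let $\theta(x,y)$ be $1/2$ or $1$ according as $\alpha(y,x)=1$ or not. By (2), $\theta(x,y)+\theta(y,x)=1$ $F$-a.e. For $g\in L^2(\pi)$ put

$$h(x,y)=\theta(x,y)(g(y)-g(x)),\qquad u(x)=\int h(x,y)Q(x,dy).$$

By (a), the event $\{Z_{t+1}\ne Z_t,\ \alpha(Z_t,Z_{t+1})=1\}$ is contained in $\{Y_t\ne Z_t,\ \alpha(Z_t,Y_t)=1\}$. By (c) the two events have the same probability. Hence $h(Z_t,Z_{t+1})=h(Z_t,Y_t)$ almost surely, and

$$d_t=h(Z_t,Z_{t+1})-u(Z_t)$$

has conditional mean zero given $(Z_j)_{j\le t}$. Since $\theta^2\le\theta$, we have $Ed_t^2\le\mathcal E(g)-\|u\|^2$. By (b),

$$d_t'=h(Z_{t+1},Z_t)-u(Z_{t+1})$$

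has conditional mean zero given $(Z_j)_{j\ge t+1}$. With $G=g+u$, we have $d_t-d_t'=G(Z_{t+1})-G(Z_t)$.

Let $M_n=G(Z_0)+\sum_{t=0}^{n-1}d_t$. For $1\le j\le n$ we can write

$$M_n=G(Z_j)+\sum_{t=0}^{j-1}d_t'+\sum_{t=j}^{n-1}d_t.$$

Both sums are orthogonal to $f(Z_j)$, so $E[f(Z_j)M_n]=\langle f,G\rangle$. With $S_n=\sum_{j=1}^nf(Z_j)$, it follows that

$$ES_n^2\ge2E[S_nM_n]-EM_n^2\ge n\{2\langle f,g\rangle-\mathcal E(g)+2\langle f,u\rangle+\|u\|^2\}-\|G\|^2.$$

Now use $2\langle f,u\rangle+\|u\|^2\ge-\|f\|^2$, divide by $n$ and let $n\to\infty$. Taking the supremum over $g$ and applying (4) proves (21). The example after theorem 2 shows that the constant cannot be raised.

Lifted samplers that change the proposal mechanism, such as that of Diaconis et al. (2000), lie outside this class and can gain more on special targets.

## 6 The case of independent proposals

Let $Q(x,\cdot)=q$, where $q$ and $\pi$ are equivalent, and put $w=d\pi/dq$. For centred $f$, the asymptotic variance of self-normalized importance sampling is

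$$\tau^2(f)=\int wf^2\,d\pi.$$

**Theorem 4** *Suppose that $\pi(w>\ell)\le\varepsilon\le1/10$. For every centred $f\in L^2(\pi)$ with $\tau^2(f)<\infty$,*

$$2\tau^2(f)-\|f\|^2\le\sigma^2(f)\le2(1+10\varepsilon)\tau^2(f)+3\ell\|f\|^2,\tag{22}$$

$$\Big(1+\frac1k\Big)\tau^2(f)-\|f\|^2\le\sigma_k^2(f)\le\Big(1+\frac1k\Big)(1+10\varepsilon)\tau^2(f)+3k\ell\|f\|^2.\tag{23}$$

Proof: Here $F(dx,dy)=\min\{w(x),w(y)\}q(dx)q(dy)$. Decomposing over the sets $\{w>t\}$ gives

$$\mathcal E(g)\le\int_0^\infty q(w>t)\int_{w>t}g^2\,dq\,dt\le\int g^2\,dq.$$

Taking $g=wf1_{\{w\le n\}}$ in (4) and letting $n\to\infty$ proves the lower bound in (22).

For the upper bounds, put $B=\{w\le\ell\}$. Adding a constant to $g$ changes neither (4) nor (18), so we may assume that $\int_Bg\,d\pi=0$. We have

$$\mathcal E(g)\ge\frac{\pi(B)}\ell\int_Bg^2\,d\pi+\int_{B^c}J\,d\pi,\tag{24}$$

where

$$J(x)=\int_{w(y)<w(x)}\alpha(x,y)(g(x)-g(y))^2q(dy).$$

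For $x\notin B$ and $y\in B$ we have $\alpha(x,y)q(dy)=\pi(dy)/w(x)$. The part of $J(x)$ coming from $B$ is therefore at least $mg(x)^2$, where $m=\pi(B)/w(x)$. Hence

$$\mathcal E(g)\ge(1-\varepsilon)\int\frac{g^2}{\max\{w,\ell\}}\,d\pi.$$

Pointwise maximization in (4) now gives the upper bound in (22). In particular theorem 2 applies, and (19) gives the lower bound in (23).

Next, fix $x$ with $w(x)>k\ell$. Then $\alpha_1(x,y)=\alpha(x,y)$ for $y\in B$. Define

$$r=\int_{B^c}\alpha_1(x,y)q(dy),\qquad J'=\int_{B^c}\alpha_1(x,y)(g(x)-g(y))^2q(dy).$$

Omitting the argument $x$, we have

$$m\ge\frac{1-\varepsilon}w,\qquad a=m+r\le\frac1w,\qquad r+s\le\frac\varepsilon w,\qquad J\ge mg^2+J'.$$

Moreover $(Dg-mg)^2\le rJ'$. A second application of the Cauchy-Schwarz inequality gives

$$(mg)^2\le(a/\beta+r)\big(b(Dg)^2+J'\big).$$

Consequently,

$$J+b(Dg)^2\ge mg^2\Big(1+\frac{\beta m}{a+\beta r}\Big)\ge(1-3\varepsilon)(1+\beta)\frac{g^2}w\ge(1-5\varepsilon)\frac{2k}{k+1}\frac{g^2}w.$$

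The last step uses (16) and $s/a\le2\varepsilon$. Together with (24), this shows that

$$\mathcal E(g)+\mathcal G(g)\ge\frac{1-\varepsilon}{k\ell}\int_{w\le k\ell}g^2\,d\pi+(1-5\varepsilon)\frac{2k}{k+1}\int_{w>k\ell}\frac{g^2}w\,d\pi.$$

Insert this in (18) and maximize pointwise. Since $(1-5\varepsilon)^{-1}\le1+10\varepsilon$, the upper bound in (23) follows.

**Corollary 2** *Let $\pi=\pi_1^{\otimes d}$ and $q=q_1^{\otimes d}$, where $\pi_1\ne q_1$ are equivalent and $w_1=d\pi_1/dq_1$ satisfies $\int w_1\,d\pi_1<\infty$. Let $f\ne0$ be a fixed centred, square integrable function of the first coordinate, with $\int w_1f^2\,d\pi_1<\infty$. Then, as $d\to\infty$,*

$$\frac{\sigma^2(f)}{\tau^2(f)}\to2,\qquad\frac{\sigma_k^2(f)}{\tau^2(f)}\to1+\frac1k.$$

Proof: The variance $\tau^2(f)$ is a positive constant times $(\int w_1\,d\pi_1)^d$. By Jensen's inequality we can choose $L>1$ with

$$\exp\int\log w_1\,d\pi_1<L<\int w_1\,d\pi_1.$$

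With $\ell=L^d$, the law of large numbers gives $\pi(w>\ell)\to0$, while $\ell/\tau^2(f)\to0$. Now apply theorem 4.

We turn finally to the rate of convergence. Let $\Omega$ be finite, and fix positive unnormalized weights $\omega(x)$. Each probability vector $q$ defines a target $\pi_q\propto\omega q$, an IMH matrix $T_q$, and a largest normalized weight $w_q^*$ on the support of $q$. Let $\Pi_q$ be the projection onto the constants in $L^2(\pi_q)$. By theorem 1 of Gåsemyr (2004), the nontrivial eigenvalues of $T_q$ lie in $[0,1-1/w_q^*]$, so

$$\|T_q^N-\Pi_q\|\le(1-1/w_q^*)^N.$$

A *selection rule* draws $N$ independent proposals from $q$ and returns one of them or the current state. Its selection probabilities may depend on these $N+1$ points, but not on $q$. Two examples are $N$ steps of the IMH and $N$ steps of the counter algorithm started from a uniform counter.

**Theorem 5** *Let $R_q$ be the transition matrix of a selection rule. Suppose that, for every $q$, it preserves $\pi_q$ and satisfies $\|R_q-\Pi_q\|\le(1-1/w_q^*)^N$ on $L^2(\pi_q)$. Then $R_q=T_q^N$ for every $q$.*

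Proof: The entries of $U_q=R_q-T_q^N$ are homogeneous polynomials of degree $N$ in $q$. We use induction on $|\Omega|$, the case of a single point being trivial.

Let $x^*$ maximize $\omega$. Take $q=(1-\varepsilon)\delta_{x^*}+\varepsilon q'$, where $q'$ is a positive probability vector on $\Omega\setminus\{x^*\}$. Then $1-1/w_q^*\le\varepsilon$, so $\|U_q\|\le2\varepsilon^N$. For $x,y\ne x^*$, the ratio $\pi_q(x)/\pi_q(y)$ does not depend on $\varepsilon$. Hence

$$U_q(x,y)=\sum_{j=0}^Nc_j\,\varepsilon^j(1-\varepsilon)^{N-j}=O(\varepsilon^N),$$

where the $c_j$ depend only on $q'$, $x$ and $y$. This forces $c_j=0$ for $j<N$. Also $c_N=U_{q'}(x,y)=0$ by the induction hypothesis.

The rows of $U_q$ sum to zero, so every row other than that of $x^*$ vanishes. Since $\pi_qU_q=0$, the remaining row vanishes too. This proves the claim for positive $q$, and the general case follows by continuity.

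The performance measures that the spectrum of the IMH determines thus behave differently under a change of rule. A selection rule that preserves every target and alters the $N$-step transition probabilities must converge more slowly in $L^2$ norm for some target. The asymptotic variance, on the other hand, can be lowered without a loss for any target or function, and by theorem 2 this holds for an arbitrary proposal kernel.
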